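# A Short Convergence Proof for Decomposition with Parametric Gomory Cuts and Bounded Second-Stage Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gade, Küçükyavuz and Sen gave a finitely convergent decomposition algorithm for two-stage stochastic programs with binary first-stage variables, integer second-stage variables, finitely many scenarios and finite recourse values. We give a short, self-contained proof of their theorem under their assumptions, including their convention that the second-stage solutions are uniformly bounded. Each iteration receives a label from a finite set, and no label can occur twice. The proof analyzes no pivot, constructs no monotone sequence, and quotes no convergence result for Gomory's or Benders' method. It also yields an explicit iteration bound. The boundedness convention can always be enforced by adding upper bounds to the model. We show that it cannot be omitted: on an instance with one scenario that satisfies all the other assumptions, the algorithm runs forever.

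**Keywords:** Two-stage stochastic integer programs, Gomory cuts, Benders' decomposition, finite convergence

## 1 Introduction

Gomory's fractional cuts [4, 5] solve a pure integer program through a sequence of linear programs. Benders' decomposition [1] and the L-shaped method [14] split a two-stage program into a master problem and one subproblem per scenario. Gade, Küçükyavuz and Sen [3] joined the two techniques by making the right-hand side of a Gomory cut an affine function of the first-stage decision. Their main result [3, Theorem 1] is that the resulting algorithm finds an optimal solution in finitely many iterations. This paper gives a simpler proof of that result.

The problem is

$$\min_{x\in X}\; c^\top x+\mathbb E[f(x,\tilde\omega)],\qquad X:=\{x\in\{0,1\}^{n_1}: Ax\ge b\}. \tag{1}$$

Write $y=(y_0,y')$ with $y'=(y_1,\dots,y_{n_2})$. For a scenario $\omega$, let

$$P^0(x,\omega):=\{y\in\mathbb R\times\mathbb R^{n_2}_+ : y_0=g(\omega)^\top y',\ W(\omega)y'=r(\omega)-T(\omega)x\}.$$

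Let $Y(x,\omega)$ be the set of integer points of $P^0(x,\omega)$, and let $f(x,\omega):=\min\{y_0: y\in Y(x,\omega)\}$. The assumptions of [3] are as follows.

- **(A1)** The scenario set $\Omega$ is finite, with probabilities $p_\omega>0$.
- **(A2)** The entries of $g(\omega),W(\omega),r(\omega),T(\omega)$ are integers.
- **(A3)** $X\neq\emptyset$.
- **(A4)** $Y(x,\omega)\ne\emptyset$ whenever $x\in X$ and $\omega\in\Omega$.
- **(A5)** $\mathbb E[f(x,\tilde\omega)]$ is finite for every $x\in X$.

At the start of their convergence analysis [3, Section 5], the authors also adopt a uniform upper bound on the second-stage solutions, as involving no loss of generality. We use this convention in the following form.

- **(B)** For some integer $M$, every second-stage solution computed by the algorithm has $y_j\le M$ for $j=1,\dots,n_2$.

Any instance satisfying (A1)–(A5) can be written so that (B) holds. Choose an optimal point of $Y(x,\omega)$ for each of the finitely many pairs $(x,\omega)$, and let $M$ bound all their entries. Appending the constraints $y_j\le M$, with slack variables, then changes none of the values $f(x,\omega)$.

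We address three questions.

1. Can termination be proved directly, without first showing that the scenario relaxations become exact and then appealing to the convergence of Benders' method?
2. Can the number of iterations be bounded explicitly?
3. Is (B) needed?

Under (A1)–(A5) and (B), a single counting argument answers the first two questions affirmatively. The answer to the third is also yes. If the theorem of [3] is read as a statement about an unmodified instance satisfying only (A1)–(A5), it is false. Since every terminating run satisfies (B), no weaker condition can take its place.

Section 2 reviews earlier work. Section 3 describes the cuts and the algorithm, and Section 4 proves convergence. Section 5 contains the example.

## 2 Literature

For a survey of stochastic mixed integer programming, see Romeijnders, Zhang and Sen [13]. Zhang and Küçükyavuz [15] extend the use of parametric Gomory cuts to general integer variables in both stages. We restrict the discussion to proofs of finiteness.

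The proof of Gade et al. [3] has four steps after the bound $M$ is introduced. It quotes a rounding property of lexicographic reoptimization from Nourie and Venta [12]. It then shows that certain rounded vectors increase lexicographically over the iterations that share a first-stage point. Next, it deduces that the scenario relaxations eventually have integer optima. Finally, it invokes the convergence of Benders' method.

For deterministic integer programs, the classical proof is due to Gomory [5]; see also [11]. It computes the effect of the first pivot after a cut and then shows that the coordinates of the solution become constant one after another. He and Lee [6] carry out this plan with the primal simplex method, for a bounded relaxation. Lee [10] has recently given a different finite Gomory method, with an adaptive list of objectives, which treats the linear programming solver as a black box. Reasoning from an optimal tableau instead of a pivot is therefore not new. The sign argument in our Lemma 2 is the standard one for lexicographic optimality (see, e.g., [10, Lemma 3.2]), and the lemma is a form of Gomory's rounding property.

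Counting regions that a cutting plane method cannot revisit is also an established idea. Kolokolov [7, 8] partitions space into classes and bounds the number of iterations for cuts that remove the entire class of the current solution. Conforti et al. [2] bound the number of their lex-cuts by observing that a rounded point never recurs. On the decomposition side, Laporte and Louveaux [9] rely on the fact that a binary first-stage point needs only one exact optimality cut.

These are the closest precedents for our proof. Our contribution is to treat the Gomory cuts and the optimality cuts of [3] in one non-repetition argument. This removes the two intermediate lemmas of [3] and replaces each of the two quoted results by a few lines. The only outside facts we use concern linear programming: duality, and the form of the tableau at which the lexicographic simplex method stops. We are not aware of an earlier example like the one in Section 5.

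## 3 Parametric Gomory Cuts and the Decomposition Algorithm

The cuts and the algorithm in this section are those of [3]. We verify their validity to keep the paper self-contained.

Each cut is appended to its scenario as an equation with a new nonnegative slack variable. Slacks are affine functions of $(x,y)$, so we may regard the relaxation after iteration $k$ as a set $P^k(x,\omega)$ of vectors $y$. Cuts are never deleted, and hence $P^k(x,\omega)\subseteq P^{k-1}(x,\omega)$. Let $f^k(x,\omega)$ be the minimum of $y_0$ over $P^k(x,\omega)$. We write $d\succeq0$ if $d=0$ or the first nonzero entry of $d$ is positive. The symbols $\le$ and $\lceil\cdot\rceil$ apply to vectors componentwise.

Suppose that a scenario relaxation has been solved at $\bar x\in X$ by the lexicographic dual simplex method, with solution $\bar y$. The free variable $y_0$ is always basic. Solving the current equations for the basic variables, with $x$ left as a parameter, gives

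$$y=\bar y+\sum_{j} d^j t_j . \tag{2}$$

The quantities $t_j$ are of two kinds:

- the nonbasic second-stage variables, including nonbasic slacks of earlier cuts;
- for each first-stage index $h$, the quantity $x_h$ if $\bar x_h=0$, or $1-x_h$ if $\bar x_h=1$.

Those of the second kind vanish at $x=\bar x$. The lexicographic method stops at a tableau that is primal feasible and lexicographically dual feasible [11]. In our notation, the latter property gives

$$d^j\succeq 0\quad\text{for every } t_j \text{ of the first kind}. \tag{3}$$

In particular, $\bar y$ is the lexicographically smallest point of the relaxation at $\bar x$.

If $\bar y_i\notin\mathbb Z$, the *parametric Gomory cut* from row $i$ is $s\ge0$, where

$$s:=\sum_j\big(d^j_i-\lfloor d^j_i\rfloor\big)t_j-\big(\lceil\bar y_i\rceil-\bar y_i\big). \tag{4}$$

This is inequality (16) of [3], whose tableau coefficients are the numbers $-d^j_i$. Substituting row $i$ of (2) gives the equivalent expression

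$$s=y_i-\lceil\bar y_i\rceil-\sum_j\lfloor d^j_i\rfloor t_j. \tag{5}$$

**Lemma 1.** *Let $x\in X$ and $y\in Y(x,\omega)$. Every cut generated for scenario $\omega$ has a nonnegative integer slack at $(x,y)$. Hence $Y(x,\omega)\subseteq P^k(x,\omega)$ for all $k$.*

*Proof.* By induction on the cuts, all $t_j$ are nonnegative integers at $(x,y)$. Then $s>-1$ by (4), and $s\in\mathbb Z$ by (5). □

For $x\in X$, every relaxation is thus feasible, by (A4). Its optimal value is also finite. Otherwise $P^0(x,\omega)$ would have a rational, and hence an integer, recession direction that decreases $y_0$, contrary to (A4) and (A5).

Let $r^k(\omega)-T^k(\omega)x$ be the right-hand side of the scenario equations after iteration $k$. Let $u^k(\omega)$ be an optimal dual solution at the current first-stage point $x^k$. The *optimality cut* is $\eta\ge\theta^k(x)$, where

$$\theta^k(x):=\sum_{\omega\in\Omega}p_\omega\,u^k(\omega)^\top\big(r^k(\omega)-T^k(\omega)x\big).$$

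Dual feasibility does not depend on $x$. Therefore weak duality with Lemma 1, and strong duality, give respectively

$$\theta^k(x)\le\mathbb E[f(x,\tilde\omega)]\quad(x\in X),\qquad\qquad \theta^k(x^k)=\sum_{\omega\in\Omega}p_\omega f^k(x^k,\omega). \tag{6}$$

**Algorithm 1** (Gade, Küçükyavuz and Sen [3]). Choose $x^1\in X$ and set $UB=+\infty$. For $k=1,2,\dots$, do the following.

1. For each $\omega$, minimize $y_0$ over $P^{k-1}(x^k,\omega)$ by the lexicographic dual simplex method. Call the solution $\bar y^k(\omega)$.
2. For each $\omega$ with $\bar y^k(\omega)$ not integral, add the cut (4) for the smallest $i\in\{0,\dots,n_2\}$ with $\bar y^k_i(\omega)\notin\mathbb Z$, and reoptimize by the same method. Leave the other scenarios unchanged. This defines $P^k$.
3. If all current scenario solutions are integral and $c^\top x^k+\sum_\omega p_\omega f^k(x^k,\omega)<UB$, lower $UB$ to this value. In that case, record $x^k$ and these solutions as the incumbent.
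4. Solve the master problem $\min\{c^\top x+\eta: x\in X,\ \eta\ge\theta^t(x),\ t=1,\dots,k\}$. Let $LB$ be its value and $x^{k+1}$ its first-stage solution.
5. If $LB\ge UB$, stop and return the incumbent.

Remark 1 comments on the value returned in Step 5.

## 4 Finite Convergence

We need one property of a single cut.

**Lemma 2.** *Let a cut be generated at $\bar x$ from the first fractional coordinate $i$ of $\bar y$. If $y$ lies in a relaxation $P^k(\bar x,\omega)$ that includes this cut, and $y\le\lceil\bar y\rceil$, then $y_i=\lceil\bar y_i\rceil$.*

*Proof.* Evaluate (2) and (5) at $(\bar x,y)$, and discard the terms with $t_j=0$. The remaining terms have $t_j>0$ and, by (3), $d^j\succeq0$.

These vectors $d^j$ all vanish in the positions before $i$. Otherwise, at the first position $h<i$ where one of them is nonzero, (2) would give $y_h>\bar y_h=\lceil\bar y_h\rceil$. Hence they all have $d^j_i\ge0$, and $s\ge0$ in (5) yields $y_i\ge\lceil\bar y_i\rceil$. □

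Put $G:=\max_\omega\|g(\omega)\|_1$ and $L:=(n_2+1)(GM+1)(M+1)^{n_2}$.

**Theorem 1.** *Under (A1)–(A5) and (B), Algorithm 1 stops after at most $|X|(1+|\Omega|L)$ iterations with an optimal solution of (1).*

*Proof.* By (6), $LB$ never exceeds the optimal value of (1). A finite $UB$ is the cost of the incumbent, which is feasible. So the incumbent is optimal if the algorithm stops.

Give iteration $k$ a label as follows.

- If it generates no Gomory cut, its label is $x^k$.
- Otherwise, choose a scenario $\omega$ that receives a cut, say from row $i$. The label is $(x^k,\omega,i,\lceil\bar y^k(\omega)\rceil)$.

By (B), each $\lceil\bar y^k_j(\omega)\rceil$ with $j\ge1$ lies in $\{0,\dots,M\}$, and $\lceil\bar y^k_0(\omega)\rceil$ takes at most $GM+1$ values for each $\omega$. Thus there are at most $|X|(1+|\Omega|L)$ labels, and it suffices to show that no two iterations $k<l$ share one.

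Suppose that both have the label $\bar x$. All scenario solutions in iteration $k$ are integral, so Step 3 and (6) give $UB\le c^\top\bar x+\theta^k(\bar x)$ from then on. The master problem of iteration $l-1$ contains the cut $\eta\ge\theta^k(x)$ and has the solution $x^l=\bar x$. Hence $LB\ge c^\top\bar x+\theta^k(\bar x)\ge UB$, and the algorithm stops before iteration $l$, a contradiction.

Suppose that both have the label $(\bar x,\omega,i,a)$. Then $\bar y^l(\omega)$ lies in $P^k(\bar x,\omega)$, and $\bar y^l(\omega)\le a=\lceil\bar y^k(\omega)\rceil$. By Lemma 2, $\bar y^l_i(\omega)$ is an integer. So iteration $l$ generates no cut from row $i$ of this scenario, again a contradiction. □

The same argument gives a sharper bound and covers two of the alternative implementations in [3, Section 4].

**Corollary 1.** *Suppose that (A1)–(A5) and (B) hold.*

*(a) Algorithm 1 performs at most $|X|(1+L)$ iterations.*

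*(b) Theorem 1 remains true if the master problem has a separate optimality cut for each scenario. It also remains true if Step 2 adds the cuts (4) from all fractional rows.*

*Proof.* (a) Fix $\bar x$. If a scenario solution at $\bar x$ is integral, it stays feasible by Lemma 1. It therefore stays lexicographically smallest as the relaxations shrink. Consequently, a scenario that receives a cut in the last cut-generating iteration at $\bar x$ receives one in every earlier iteration at $\bar x$. Choosing this scenario in all labels with first entry $\bar x$ removes the factor $|\Omega|$.

(b) Each separate optimality cut is valid by weak duality, and their weighted sum is the cut $\eta\ge\theta^k(x)$. For a round of cuts, the proof of Lemma 1 applies to every source row. In the label, take $i$ to be the first fractional coordinate, so that Lemma 2 applies. □

**Remark 1.** The optimal solution that the algorithm finds is the incumbent. The pseudocode in [3] outputs the last master solution instead. At termination the incumbent's first-stage part is optimal for the master problem, by (6), so the two outputs agree if ties are broken in its favor.

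Some such rule is needed. Take $X=\{0,1\}$, $c=0$, $x^1=0$ and the single scenario $\min\{y_1: y_1-y_2=2x-1,\ y_1,y_2\in\mathbb Z_+\}$. The first iteration produces the cut $\eta\ge0$ and $LB=UB=0$. The master problem may then return $x=1$, whose cost is $1$.

## 5 An Example without the Bound

We now show that (B) is not a consequence of the other assumptions.

**Example 1.** Let $X=\{0\}$, $c=0$ and $T=0$, with a single scenario. The nonnegative integer second-stage variables are, in order,

$$y_1,\ z_1,\ z_2,\ z_3,\ \sigma_1,\ \sigma_2,\ \sigma_3,\ R.$$

With the abbreviation $\tau:=1-R$, the second stage minimizes $y_0=R$ subject to

$$\begin{aligned}
y_1&=z_1+z_2+z_3,\\
\sigma_1&=3z_1-z_2-2z_3-\tau,\\
\sigma_2&=3z_2-z_3-2z_1+\tau,\\
\sigma_3&=3z_3-z_1-2z_2+2\tau .
\end{aligned}$$

**Proposition 1.** *Example 1 satisfies (A1)–(A5), but Algorithm 1 neither stops nor finds a feasible solution on it.*

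*Proof.* The data are integers and the objective is nonnegative. The point with $y_0=R=1$ and all other variables zero is feasible. So (A1)–(A5) hold.

Define $z_{k+3}:=z_k-\tau$ and $\sigma_{k+3}:=\sigma_k$ for $k\ge1$. The constraints give, for every $k\ge1$,

$$\sigma_k=3z_k-z_{k+1}-2z_{k+2}-\tau,\qquad y_1=z_k+z_{k+1}+z_{k+2}+(k-1)\tau. \tag{7}$$

Indeed, the first identity is a constraint for $k=1,2,3$, and it is unchanged when $k$ increases by $3$. The second follows by induction on $k$. Eliminating $z_k$ from (7) gives

$$y_1=\left(k-\tfrac23\right)-\left(k-\tfrac23\right)R+\tfrac13\sigma_k+\tfrac43z_{k+1}+\tfrac53z_{k+2}. \tag{8}$$

We claim that Step 1 of iteration $k$ finds $y_0=0$ and $y_1=k-\frac23$, and that the resulting cut has slack $z_{k+3}$. Assume this for all earlier iterations. The variables constrained to be nonnegative are then

$$y_1,\ R,\ \sigma_1,\ \sigma_2,\ \sigma_3,\ z_1,\dots,z_{k+2}.$$

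The solution set of the equations has dimension four, and by (7) it is parametrized by $R,\sigma_k,z_{k+1},z_{k+2}$. Setting these four variables to zero gives

$$y_1=k-\tfrac23,\qquad z_k=\tfrac13,\qquad \sigma_{k+1}=\tfrac13,\qquad \sigma_{k+2}=\tfrac53,\qquad z_j=z_{j+3}+1\ge1\quad(j<k).$$

This point is feasible and has $y_0=0$. By (8), it is the unique minimizer of $y_1$ among the feasible points with $R=0$, so it is the lexicographic minimum. All other nonnegative variables are positive there. Hence the nonbasic variables are exactly $R,\sigma_k,z_{k+1},z_{k+2}$, and the source row is (8). By (5) and (7), the cut has slack

$$y_1-k+kR-z_{k+1}-z_{k+2}=z_k+(k-1)\tau-k\tau=z_{k+3}.$$

This proves the claim.

The reoptimization in iteration $k$ solves the same linear program as Step 1 of iteration $k+1$, so its solution is fractional too. Thus $UB=+\infty$ and $LB=0$ after every iteration. □

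**Remark 2.** In [3], the number $M$ is obtained from the extreme points of the integer hulls $\operatorname{conv}Y(x,\omega)$. Example 1 shows that such a bound need not hold for the solutions of the relaxations unless it is imposed as a constraint. For any $M\ge1$, the solutions $(0,k-\frac23,\dots)$ lie between the two lexicographic bounds in [3, (27)], but they leave every box.

## 6 Conclusions

Under (A1)–(A5) and the uniform bound (B), the algorithm of Gade, Küçükyavuz and Sen is finite because no iteration can repeat the label of an earlier one. A Gomory cut prevents its source row from being used again at the same first-stage point with the same rounded solution. An iteration without Gomory cuts prevents any further iteration at its first-stage point. The resulting iteration bound depends on the scenarios only through $G$ and $M$. Condition (B) can always be secured by writing upper bounds into the second stage, and Example 1 shows that the algorithm can fail when this is not done.
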